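# Classifying Domain Consistency for Time-Series Constraints by Regular Expression Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of domain consistency for every fixed time-series constraint built from an arbitrary regular expression, one of the five standard features and one of the three standard aggregators. With values written in binary, the problem is either polynomial or NP-hard, and two computable characteristics of the expression tell which. For constraints that count the occurrences of an expression of finite *nesting*, a class containing all 22 expressions of the time-series catalogue, we describe the holes between the sharp bounds and enforce domain consistency in time linear in the total number of domain values. Finally, when the time-series variables share one interval domain, every single constraint, NP-hard or not, can be solved without backtracking in polynomial time.

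## 1 Introduction

A time-series constraint $g\_f\_\sigma(\langle X_1,\dots,X_n\rangle,N)$ locates the maximal occurrences of a regular expression $\sigma$ in the sequence of comparisons between consecutive variables. It measures each occurrence with a feature $f$ and combines the measurements into $N$ with an aggregator $g$ [3]. The time-series catalogue [4] obtains several hundred constraints in this way from 22 expressions.

Arafailova, Beldiceanu and Simonis [1] derive sharp bounds on $N$ from characteristics of $\sigma$, for variables that share one interval domain. Their motivation is an open problem, also raised in [2]: can domain consistency be maintained efficiently on these constraints? Their experiments expose two difficulties that bounds do not remove. Infeasible values of $N$ between the bounds go undetected, and constraints that add up values remain slow, which they relate to subset-sum hardness.

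This paper answers the open problem at the level of polynomial time and addresses both difficulties. Throughout, the constraint is fixed and the input consists of the domains.

1. **A dichotomy (Theorem 6).** For every $\sigma$, $f$ and $g$, domain consistency is polynomial or NP-hard. The criterion is decidable. Among the 330 triples formed from the catalogue's expressions, 244 are polynomial and 86 are NP-hard.
2. **Holes and linear time (Theorems 1 and 2).** When $N$ counts occurrences and $\sigma$ has finite nesting, the feasible values of $N$ are determined by a constant number of sharp bounds and a constant number of bits, for arbitrary domains. This gives domain consistency in linear time. For the 22 catalogue expressions, the only bounds needed are the lower bound, the largest even value and the largest odd value.
3. **A common domain (Theorem 5).** In the setting of [1], every single constraint is solvable in time polynomial in $n$ and in the number of bits of the values, even after a prefix has been assigned. So is every fixed conjunction that contains no maximum or minimum of surfaces.

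These results relate to earlier work as follows. The bounds, implied constraints and invariants of [1,2,5,6] are necessary conditions and do not give complete propagation. Unrolling an automaton with its registers [7,8] is complete, but costs an extra factor $n$ for counting and is only pseudo-polynomial for sums of values.

Beldiceanu, Flener, Pearson and Van Hentenryck [9] propagate at-most and at-least regular counting. They ask which automata admit a domain-consistent propagator for exact counting, and whether non-unary signatures can be handled. The closest results to Theorems 1 and 2 concern SeqBin, which counts violations of a binary relation. Petit, Beldiceanu and Lorca [10] treat counts that move by at most one when a variable changes. Katsirelos, Narodytska and Walsh [11] identify parity holes and obtain a linear-time propagator that covers the three one-letter expressions. Our theorems allow occurrences of unbounded length, for which the holes behave differently (Example 2).

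The proofs borrow three tools: pigeonhole exchanges as in integer programming with small coefficients [12], small consistent lists of local solutions as in Barto and Kozik [13], and the proximity theorem of Cook, Gerards, Schrijver and Tardos [14].

The paper proceeds as follows:

- Section 2 fixes the definitions.
- Section 3 introduces four characteristics.
- Section 4 treats the counting constraints.
- Sections 5 and 6 prove the hardness and tractability results.
- Section 7 assembles the classification.

## 2 Background

### 2.1 Time-Series Constraints

Let $\Sigma=\{<,=,>\}$. The *signature* of an integer series $x=\langle x_1,\dots,x_n\rangle$ is the word $w_1\cdots w_{n-1}$ in which $w_i$ compares $x_i$ with $x_{i+1}$. We write $x[i,j]$ for $\langle x_i,\dots,x_j\rangle$. A *stretch* is a maximal interval of positions on which $x$ is constant.

Let $\sigma$ be a regular expression over $\Sigma$ whose language $\mathcal L_\sigma$ is non-empty and excludes the empty word. It comes with two constants $a_\sigma,b_\sigma\ge0$ whose sum is at most the length of a shortest word of $\mathcal L_\sigma$.

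An *occurrence* is an interval $[i,j]$ with $w_i\cdots w_{j-1}\in\mathcal L_\sigma$. It is *maximal* if no other occurrence contains it, and then $[i+b_\sigma,j-a_\sigma]$ is a *pattern*. The number of maximal occurrences is denoted by $\mathrm{nb}(x)$ or $\mathrm{nb}(w)$.

The features `one`, `width`, `max`, `min` and `surf` map a pattern to 1, its number of positions, its largest value, its smallest value and the sum of its values. The *result* of $x$ is obtained by applying $g\in\{\mathtt{Sum},\mathtt{Max},\mathtt{Min}\}$ to the features of all patterns. Without patterns it is $0$, $-\infty$ or $+\infty$, respectively. The constraint $g\_f\_\sigma(X,N)$ states that $N$ is the result of $X$. We abbreviate $\mathtt{Sum}\_\mathtt{one}\_\sigma$ to $\mathrm{NB}\_\sigma$.

Domains are finite non-empty sets of integers written in binary; $D(N)$ may also contain $\pm\infty$. A domain is *enumerated* if it is given as a sorted list of values, and *compact* if it is given as a sorted list of intervals.

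A constraint is *feasible* if it has a solution within the domains. Enforcing *domain consistency* means deleting exactly the values that belong to no solution. For enumerated domains, this takes one feasibility test per value, and it also decides feasibility.

### 2.2 Automata and Registers

Let $K$ be the number of states of a complete deterministic automaton for $\mathcal L_\sigma$. We use the fact that word languages definable in monadic second-order logic (MSO) are effectively regular [15].

**Lemma 1.**

(i) *Maximal occurrences have distinct starts and distinct ends, in the same order. Each position belongs to at most $K$ of them.*

(ii) *There is a finite automaton $\mathcal A$ with exactly one accepting run $q_1,\dots,q_n$ on each signature, in which $q_i$ tells whether a pattern starts at $i$ and whether one ends at $i$. On any word, at most one run from an initial state ends in a given state.*

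*Proof.* (i) The first claim holds because no maximal occurrence contains another. Let $[i,j]$ and $[i',j']$ be maximal occurrences containing $p$, with $i<i'$. If the deterministic automaton reached the same state on $w_i\cdots w_{p-1}$ and $w_{i'}\cdots w_{p-1}$, then $[i,j']$ would be an occurrence. This contradicts maximality.

(ii) Both properties of a position are MSO-definable. Let $\mathcal A$ guess them and check the guesses deterministically, and delete the states that lie on no accepting run. Two different runs on one word ending in the same state would extend to two accepting runs on one word. ∎

Along a run of $\mathcal A$, the result is computed with at most $K+1$ *registers*. After position $i$, a queue holds the feature of the part read so far of each pattern that has started and ends after $i$. One more register holds the aggregate over the finished patterns.

## 3 Regular Expression Characteristics

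All four characteristics take values in $\mathbb N\cup\{\infty\}$.

### 3.1 Relief, Spread, Nesting and Sensitivity

**Definition 1.** The *relief* $\lambda_\sigma$ is the supremum, over all series, of the number of stretches that meet a single pattern. The *spread* $\mu_\sigma$ is the supremum of the number of stretches in which some pattern starts.

**Definition 2.** The *nesting* $\nu_\sigma$ is the supremum of $\mathrm{nb}(w)$ over the factors $w$ of words of $\mathcal L_\sigma$. The *sensitivity* $\chi_\sigma$ is the supremum of $|\mathrm{nb}(x)-\mathrm{nb}(y)|$ over series that differ at one position.

**Example 1.** Let $\mathcal L_\sigma$ consist of the word `=` and all words containing `<` or `>`. A constant series has $n-1$ patterns, and any other series has one. Hence $\mu_\sigma=1$, while the other three characteristics are infinite. △

**Lemma 2.** *Relief, spread and nesting are computable. If one of them is infinite, a signature of length $O(k)$ on which the corresponding quantity is at least $k$ can be built in time polynomial in $k$.*

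*Proof.* Each is the supremum of the size of a set of marked positions subject to an MSO condition:

- for relief, the positions lie in one pattern and in distinct stretches;
- for spread, they are pattern starts in distinct stretches;
- for nesting, they are pattern starts, and the signature is a factor of a word of $\mathcal L_\sigma$.

Take an automaton without useless states for the marked words. If no cycle carries a mark, the supremum is attained on a simple path. Otherwise, repeat such a cycle $k$ times. ∎

### 3.2 Cutting a Time Series

When $\nu_\sigma$ is finite, put $C=\max(K,2\nu_\sigma)$. Since $\nu_\sigma\geq1$, we have $\nu_\sigma+1\le C$.

**Lemma 3.**

(i) *If $\nu_\sigma$ is finite, then for every series $x$ and position $p$,*
$$\bigl|\mathrm{nb}(x)-\mathrm{nb}(x[1,p])-\mathrm{nb}(x[p,n])\bigr|\le C,$$
*and $\chi_\sigma\le4C+2$.*

(ii) *If $\nu_\sigma$ is infinite, so is $\chi_\sigma$.*

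*Proof.* (i) All but at most $K$ maximal occurrences of $x$ avoid $p$, and these are maximal in one of the two parts.

Conversely, a maximal occurrence of $x[1,p]$ that is not maximal in $x$ lies in an occurrence $[i,j]$ with $i<p<j$. Choose such an $[i,j]$ with $i$ least. All the lost occurrences are then maximal occurrences of $x[i,p]$, whose signature is a factor of a word of $\mathcal L_\sigma$. So at most $\nu_\sigma$ are lost on the left, and likewise on the right.

To bound the effect of changing $x_p$, cut both series at the neighbours of $p$. The part containing $p$ has at most two maximal occurrences.

(ii) Take a factor $w$ of a word of $\mathcal L_\sigma$ with $\mathrm{nb}(w)>2K$. Remove $K$ letters from each end to get $w'$. There are words $\alpha,\beta$ of length less than $K$ with $\alpha w'\beta\in\mathcal L_\sigma$.

Let $x$ be a series whose signature is $w'$ extended inside $w$ by $|\alpha|$ letters on the left and $|\beta|$ on the right. Lemma 1(i) gives $\mathrm{nb}(x)\ge\mathrm{nb}(w)-2K$. By changing the first $|\alpha|$ and the last $|\beta|$ values of $x$, we obtain the signature $\alpha w'\beta$, which has one maximal occurrence. Thus $\mathrm{nb}(w)-2K-1\le2K\chi_\sigma$. ∎

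### 3.3 The Expressions of the Catalogue

We group the 22 expressions of [1,4] as follows. A name in parentheses denotes the expression with `<` and `>` exchanged.

1. Steady `=`; Decreasing (Increasing) `>`; BumpOnDecreasingSequence (DipOnIncreasingSequence) `>><>>`; DecreasingTerrace (IncreasingTerrace) `>=+>`; Plateau (Plain) `<=*>`; ProperPlateau (ProperPlain) `<=+>`.
2. Peak (Valley) `<(<|=)*(>|=)*>`; Summit (Gorge) `(<(<|=)*)*<>((>|=)*>)*`.
3. SteadySequence `=+`; StrictlyDecreasingSequence (StrictlyIncreasingSequence) `>+`; DecreasingSequence (IncreasingSequence) `(>(>|=)*)*>`; Zigzag, the words of length at least 3 in which `<` and `>` alternate.
4. Inflexion `<(<|=)*> | >(>|=)*<`.

**Proposition 1.** *All 22 expressions have $\nu_\sigma=1$, $\chi_\sigma\le2$ and $\mu_\sigma=\infty$. The relief is finite exactly for SteadySequence and the eleven expressions of group 1.*

*Proof.* The twelve expressions named are those whose words have boundedly many letters other than `=`. For the spread, repeat a shortest word with a suitable separator.

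Suppose that a factor of a word of $\mathcal L_\sigma$ has an occurrence. In each case either the factor itself, or the factor without its leading and trailing `=` letters, is an occurrence containing all the others. So $\nu_\sigma=1$.

Changing one value changes at most two adjacent letters.

- In group 1, $\mathrm{nb}$ counts the factors in $\mathcal L_\sigma$. For Peak it counts the factors `<=*>`, and for Summit the factors `<>`. Two adjacent letters meet at most two counted factors.
- In group 3, $\mathrm{nb}$ counts the maximal runs that contain an occurrence. Depending on the expression, a run repeats one letter, avoids one letter, or alternates. Only runs meeting the two letters or their two neighbours can change, and at most two of these are counted.
- For Inflexion, $\mathrm{nb}$ counts the pairs of adjacent unequal letters once `=` is erased. If the two letters have a strict letter somewhere on each side, the affected part of the count lies in $[0,3]$ and has fixed parity. Otherwise it lies in $[0,2]$. ∎

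## 4 Constraints that Count Occurrences

For given domains of $X_1,\dots,X_n$, let $S$ be the set of values of $\mathrm{nb}(x)$ over all series within these domains.

### 4.1 Step 1: The Holes Between the Sharp Bounds

**Theorem 1.** *Suppose that $\nu_\sigma$ is finite. Take an integer $s\ge\max(1,\chi_\sigma)$ and put*
$$\pi=\operatorname{lcm}(1,\dots,s),\qquad \tau=s\pi(15C+2s).$$
*Then, for every length and all domains,*
$$N\in S\ \text{ and }\ N\ge\min S+\tau\quad\Longrightarrow\quad N-\pi\in S.$$
*If $\nu_\sigma$ is infinite, no positive constants $\pi,\tau$ have this property.*

*Proof.* If $\nu_\sigma$ is infinite, Lemma 3(ii) gives domains for which $S$ consists of two values arbitrarily far apart. This proves the last claim.

Now let $\nu_\sigma$ be finite. Choose $x$ and $y$ within the domains with $\mathrm{nb}(x)=N$ and $\mathrm{nb}(y)=\min S$. We find many independent modifications of $x$, each of which lowers the count slightly.

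*Blocks.* Cut $x$ from left to right into blocks that share their endpoints. End a block as soon as it has more than $\nu_\sigma$ maximal occurrences, viewed as a series on its own. Appending a position raises $\mathrm{nb}$ by at most one. So each block has exactly $\nu_\sigma+1$ maximal occurrences, except the last, which may have fewer. By the definition of nesting, no occurrence contains a block other than the last. This remains true whatever happens to the values outside that block.

Put $d(i)=\mathrm{nb}(x[1,i])-\mathrm{nb}(y[1,i])$. Then $d(1)=0$ and $d(n)\ge\tau$. For $i\le j$, Lemma 3 gives
$$\bigl|d(j)-d(i)-\mathrm{nb}(x[i,j])+\mathrm{nb}(y[i,j])\bigr|\le2C.\tag{1}$$
In particular, $d$ rises by at most $3C$ across a block.

*Windows.* Put $M=s\pi$ and $W=15C+2s$, so that $\tau=MW$. We choose windows $[i_t,j_t]$ for $1\le t\le M$, starting from $i_1=1$. Let $j_t$ be the first block boundary after $i_t$ such that
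$$d(j_t)-d(i_t)>6C+2s.\tag{2}$$
For $t<M$, let $p_t$ and $i_{t+1}$ be the next two boundaries.

These choices are possible. Inductively $d(i_t)\le(t-1)W$, so $j_t$ exists. At $j_t$, $p_t$ and $i_{t+1}$, the value of $d$ is at most $tW$. For $t<M$ this is less than $d(n)$, so none of the three is $n$. Consecutive windows are therefore separated by two blocks, neither of which is the last.

*A small decrease in each window.* Fix a window $[i,j]$. Let $x'$ agree with $y$ strictly between $i$ and $j$, and with $x$ elsewhere. Since $x'[i,j]$ and $y[i,j]$ differ in at most two positions, $\mathrm{nb}(x'[i,j])\le\mathrm{nb}(y[i,j])+2s$. Cutting $x$ and $x'$ at $i$ and $j$, and then applying (1) and (2), gives
$$\mathrm{nb}(x)-\mathrm{nb}(x')\ \ge\ \mathrm{nb}(x[i,j])-\mathrm{nb}(y[i,j])-4C-2s\ >\ 0.$$
Move from $x$ to $x'$ one position at a time, and stop when the count first falls below $N$. This modifies only the interior of window $t$, respects the domains, and lowers the count by some $e_t\in[1,s]$.

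*The decreases add up.* Put $p_0=j_0=1$ and $p_M=i_{M+1}=n$. Consider any series that differs from $x$ only in the interiors of windows. An occurrence containing a position of $[p_{t-1},p_t]$ cannot contain a separating block, so it lies within $[j_{t-1},i_{t+1}]$. Hence the number of maximal occurrences starting in $[p_{t-1},p_t)$ depends on window $t$ alone. The total count is thus a sum of one term per window.

Among the $s\pi$ numbers $e_t$, some value $e$ appears at least $\pi$ times. Applying $\pi/e$ of these modifications yields a series with $N-\pi$ maximal occurrences. ∎

Let $\overline N_\rho$ be the largest element of $S$ congruent to $\rho$ modulo $\pi$, or $-\infty$ if there is none. Theorem 1 says that
$$\text{for }N\ge\min S+\tau:\qquad N\in S\iff N\le\overline N_{N\bmod\pi}.\tag{3}$$
By Proposition 1, we may take $\pi=2$ for the whole catalogue.

**Example 2.** For Inflexion, take the domain $\{0\}$, then $2k-1$ copies of $\{0,1\}$, then $\{-1\}$, then $k$ copies of the pair $\{-1,0\},\{-1\}$. The count is even only if the first $2k$ values are all 0, and
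$$S=[0,2k]\ \cup\ \{2k+1,2k+3,\dots,4k-1\}.$$
Thus the even and odd upper bounds can be arbitrarily far apart. For SeqBin with a monotone hard relation, they are within a constant of each other whenever both exist [11]. △

### 4.2 Step 2: Domain Consistency in Linear Time

**Theorem 2.** *Let $\nu_\sigma$ be finite, let the domains be enumerated, and put $m=|D(N)|+\sum_i|D(X_i)|$. Domain consistency on $\mathrm{NB}\_\sigma(X,N)$ can be enforced with $O(m)$ comparisons of values and operations on $O(\log m)$-bit integers.*

*Proof.* The *summary* of a non-empty finite set $T$ of integers consists of:

- its minimum;
- its elements below $\min T+\tau$;
- its largest element in each residue class modulo $\pi$.

The empty set has a special summary. For arbitrary $T$ and $T'$, the summaries of $T\cup T'$ and of the sumset $T+T'$ are computable in constant time from those of $T$ and $T'$. Indeed, an element less than $\tau$ above the new minimum arises only from elements less than $\tau$ above the old minima. The maxima combine by residue class.

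For $v\in D(X_i)$ and a state $q$ of $\mathcal A$, consider the assignments to $X_1,\dots,X_i$ that end in $v$, with runs from an initial state to $q$. Let $F(i,v,q)$ be the set of their numbers of pattern starts. Likewise, let $B(i,v,q)$ be the set of numbers of starts after $i$ over all accepting continuations.

Let $\epsilon(q')$ be 1 if $q'$ signals a start, and 0 otherwise. Then
$$F(i+1,v',q')=\epsilon(q')+\bigcup_{q\xrightarrow{\,\circ\,}q'}\ \ \bigcup_{v\in D(X_i),\ v\circ v'}F(i,v,q),$$
where $\circ\in\Sigma$. The inner union ranges over a prefix, a suffix or at most one element of $D(X_i)$. Precompute the summaries of the prefix and suffix unions, and merge the two sorted domains. A layer then costs $O(|D(X_i)|+|D(X_{i+1})|)$. The sets $B$ are handled symmetrically.

In $O(m)$ steps we obtain the summaries of all the sets
$$S_{i,v}=\bigcup_q\bigl(F(i,v,q)+B(i,v,q)\bigr).$$
Now $S_{i,v}$ is the set $S$ for the domains in which $X_i$ is fixed to $v$. By (3), its summary describes it exactly, as at most $\tau$ single values and $\pi$ arithmetic progressions of difference $\pi$. No such property is needed for the intermediate sets $F$ and $B$.

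For each $t\in[0,n]$, tabulate the least element of $D(N)\cap[t,n]$ congruent to $t$ modulo $\pi$. With this table, testing $S_{i,v}\cap D(N)\ne\emptyset$ takes constant time. Keep $v$ exactly when the test succeeds. Finally, filter $D(N)$ with the summary of $S=\bigcup_vS_{1,v}$. ∎

## 5 Constraints that Are NP-Hard

**Property 1.** A constraint $g\_f\_\sigma$ has the *many-summands* property if at least one of the following conditions holds:

(i) $f=\mathtt{surf}$ and $\lambda_\sigma=\infty$;

(ii) $g=\mathtt{Sum}$, $f\in\{\mathtt{max},\mathtt{min},\mathtt{surf}\}$ and $\mu_\sigma=\infty$.

It is natural to encode subset sum by giving each stretch two possible values. For an arbitrary $\sigma$ this is not enough, because domains cannot force the variables of a stretch to make the same choice. A split stretch changes the patterns and the multiplicities of the summands. We therefore start from a problem that remains hard under arbitrary changes of multiplicity.

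### 5.1 Step 1: Equations that Tolerate Multiplicities

The following lemma is a simple instance of the gap phenomenon of [13], applied to Sherali–Adams equations [16]. We give a direct proof.

**Lemma 4.** *Fix an integer $c\ge1$. From a graph $G$ one can compute in polynomial time linear forms $A_0,\dots,A_r$ with coefficients in $\{-1,0,1\}$ such that:*

(i) *if $G$ is 3-colourable, the system $A_0(z)=1$, $A_1(z)=\dots=A_r(z)=0$ has a 0/1 solution;*

(ii) *if the system $A_0(z)=c$, $A_1(z)=\dots=A_r(z)=0$ has a solution in non-negative integers, then $G$ is 3-colourable.*

*Proof.* Take an unknown $z_{U,\varphi}$ for each set $U$ of at most $2c$ vertices and each proper 3-colouring $\varphi$ of $G[U]$. Let $A_0=z_{\emptyset,\emptyset}$. The other forms are
$$z_{U,\varphi}-\sum_{\psi|_U=\varphi}z_{U',\psi}\qquad(U\subsetneq U',\ |U'|\le2c).$$
For (i), set to 1 the unknowns of the restrictions of one colouring.

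For (ii), let $\Phi(U)=\{\varphi:z_{U,\varphi}>0\}$. The equations give $\sum_\varphi z_{U,\varphi}=c$, so $1\le|\Phi(U)|\le c$. They also show that restriction maps $\Phi(U')$ onto $\Phi(U)$.

Start with $U=\emptyset$, and add one or two vertices whenever this increases $|\Phi(U)|$. After at most $c-1$ steps we have $|U|\le2c-2$, and every restriction $\Phi(U\cup\{v,v'\})\to\Phi(U)$ is a bijection.

Fix $\varphi\in\Phi(U)$. Colour each vertex $v$ according to the unique extension of $\varphi$ in $\Phi(U\cup\{v\})$. For an edge $vv'$, the extension in $\Phi(U\cup\{v,v'\})$ is proper and restricts to those for $v$ and $v'$. So the two ends receive different colours. ∎

### 5.2 Step 2: The Reduction

**Theorem 3.** *Feasibility of any constraint with the many-summands property is NP-complete, even when $N$ is assigned and each $D(X_i)$ has at most two values.*

*Proof.* Membership in NP is clear.

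*A template.* Every signature is realised by a series $y$ with values in $[1,n]$ and distinct values on distinct stretches: number the stretches in a topological order. On all series whose values are ordered like those of $y$, the feature of a pattern is a fixed non-empty sum of values of stretches that meet it.

For some constant $\kappa$ and every $k$, we build such a $y$ of length $n\le\kappa k$ with the following property. On the series $x$ ordered like $y$, the result is $\sum_Bc_Bx_B$, where $B$ ranges over the stretches, $c_B\in\mathbb N$, and at least $k$ of the $c_B$ are non-zero.

Under condition (i), Lemma 2 gives a pattern meeting $k$ stretches. Restrict the series to its maximal occurrence. That pattern is then the only one, so the aggregator is irrelevant.

Under condition (ii), Lemma 2 gives patterns $P_1,\dots,P_{(K+1)k}$, listed from left to right, that start in distinct stretches. By Lemma 1, $P_t$ ends before $P_{t+K}$ starts. Hence $P_t$ and $P_{t+K+1}$ meet no common stretch, and taking every $(K+1)$-th pattern yields $k$ non-zero coefficients.

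In both cases $\sum_Bc_B\le Kn\le K\kappa k$. So at least $k/2$ coefficients lie in $[1,c_0]$, where $c_0=2K\kappa$. Some $c\in[1,c_0]$ is therefore the coefficient of at least $k/(2c_0)$ stretches.

*The instance.* Given $G$, let $k$ be $2c_0$ times the largest number of unknowns in the systems of Lemma 4 for $c\le c_0$. Build $y$, find $c$, and take the system for this $c$. Give each unknown $z_j$ its own stretch $B_j$ of coefficient $c$.

Put $Q=Kn+c+1$, and let $\delta_j$ be the coefficient of $z_j$ in $\sum_tQ^tA_t$. Put $H=2Kn\max_j|\delta_j|+c+1$, and let $N_y$ be the result of $y$. Set
$$D(X_i)=\begin{cases}\{Hy_i,\ Hy_i+\delta_j\}&\text{if }i\in B_j,\\ \{Hy_i\}&\text{otherwise,}\end{cases}\qquad N=HN_y+c.$$
All numbers have polynomially many bits.

*Correctness.* If $G$ is 3-colourable, take a 0/1 solution $z$ from Lemma 4(i). Starting from $Hy$, shift the whole of $B_j$ by $\delta_jz_j$. The order of the values is unchanged, so the result is $HN_y+c\sum_j\delta_jz_j=HN_y+c$.

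Conversely, let $x$ be any solution. Whatever its signature, its result has the form $\sum_ie_ix_i$ with $e_i\in\mathbb N$ and $\sum_ie_i\le Kn$. Let $z_j$ be the sum of $e_i$ over the positions $i\in B_j$ with $x_i\ne Hy_i$. Then $\sum_j\delta_jz_j\equiv c\pmod H$. The two sides differ by less than $H$, so they are equal:
$$(A_0(z)-c)+\sum_{t\ge1}Q^tA_t(z)=0.$$
Each coefficient of a power of $Q$ here has absolute value less than $Q$, so all of them vanish. By Lemma 4(ii), $G$ is 3-colourable. ∎

## 6 Constraints that Are Polynomial

We treat two situations together, both with compact domains.

- **(A)** There is one constraint, and it lacks the many-summands property. The domains are arbitrary, and we put $p=0$.
- **(B)** There is either one arbitrary constraint, or a fixed conjunction on the same series, with distinct result variables, that contains no `Max_surf` or `Min_surf` constraint. The variables $X_1,\dots,X_p$ are assigned, for some $p\ge0$. The domains of the other $X_i$ have altogether at most $r$ distinct interval endpoints, where $r$ is fixed.

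For a conjunction, $K$ denotes the largest of the individual constants.

### 6.1 Step 1: A Small Set of Relevant Numbers

Let $E$ consist of all interval endpoints of all domains, and all finite register values reached up to position $p$ along any run. By Lemma 1(ii), $E$ is computable in polynomial time. Let $R_h$ be the set of integers of the form
$$\frac{c_0+c_1e_1+\dots+c_he_h}{\theta},\qquad e_t\in E,\quad c_t,\theta\in\mathbb Z,\quad |c_t|\le(2n)^h,\quad1\le\theta\le(2n)^h.$$
For fixed $h$, this set has polynomial size.

We use the proximity theorem of [14] with a zero objective. *Let $M$ be an integer matrix with at most $n$ columns whose subdeterminants have absolute value at most $\Delta$. If $Mz\le b$ has an integer solution, then every real solution is within $\ell_\infty$-distance $n\Delta$ of an integer solution.*

**Lemma 5.** *In situations (A) and (B) there is a constant $h$ such that every feasible instance has a solution whose values and finite register values all lie in $R_h$.*

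*Proof.* Negating the values turns `Min_surf` into `Max_surf`, so we omit the former. Call `Sum_max`, `Sum_min` and `Sum_surf` *additive*.

Let $x$ be a solution. For each constraint with a finite result, let $[N^-,N^+]$ be the domain interval containing that result. A stretch of $x$ that meets $[1,p]$ keeps its value. Every other stretch $B$ receives an unknown $z_B$.

*Order conditions.* Impose the following system $\mathcal D$, which $x$ satisfies.

- (a) Consecutive stretches compare as in $x$.
- (b) For $i\in B$, the value $z_B$ lies in the interval of $D(X_i)$ that contains $x_i$.
- (c) For each constraint with $g\ne\mathtt{Sum}$, $f\in\{\mathtt{max},\mathtt{min}\}$ and a finite result, $z_B$ is below, inside or above $[N^-,N^+]$, as it is in $x$.
- (d) For each pattern of a `Sum_max` or `Sum_min` constraint, one chosen stretch that attains its extremum in $x$ still attains it.

Each inequality has the form $z_B-z_{B'}\le c$ or $\pm(z_B-e)\le c$, with $c\in\{0,-1\}$ and $e\in E$.

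We call *anchors* the elements of $E$ used in the construction. In situation (B), boundedly many anchors suffice: the $r$ endpoints, the numbers $N^\pm$, the value $x_p$, and the finite registers of $x$ at position $p$. Indeed, in (d) the assigned part of a pattern matters only through its extremum, which is a register.

Every integer solution of $\mathcal D$ respects the domains and has the signature of $x$. It satisfies all constraints except possibly the additive ones and a `Max_surf` with a finite result. For the constraints in (c), this holds because the three-way classification of values is monotone and so commutes with maxima and minima. On these solutions, the result of each additive constraint is a fixed affine form in the unknowns.

*Active unknowns.* Call an unknown *active* if it occurs in one of these forms. For `Max_surf` with a finite result, choose a pattern $P$ of largest surface, and call active the unknowns whose stretches meet $P$.

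In situation (A) there are boundedly many active unknowns. For `Max_surf` there are at most $\lambda_\sigma$. For additive constraints, at most $K$ of the patterns starting in a given stretch extend beyond it. This gives at most $(K+1)\mu_\sigma$ active unknowns for `max` and `min`, and at most $(K+1)\mu_\sigma\lambda_\sigma$ for `surf`.

Keep the active values, and replace $x$ by a pointwise minimal integer solution of $\mathcal D$ below it. All constraints still hold: additive results and the surface of $P$ are unchanged, and no other surface grows.

Link two unknowns when an inequality between them is tight. Every inactive unknown is connected to an active one or to one with a tight unary bound. Otherwise its whole component could be lowered by 1. Following a shortest such path gives
$$z_B=z_{B'}+c\quad\text{or}\quad z_B=e+c,$$
where $B'$ is active, $e$ is an anchor and $|c|\le n$. Substitute these expressions throughout, and discard inequalities without unknowns. The rows of $\mathcal D$ remain differences or signed unit vectors.

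*Remaining conditions.* For each additive constraint, require its form to lie in $[N^-,N^+]$. For `Max_surf`, require the surface of $P$ to be at least $N^-$ and every surface to be at most $N^+$. We obtain a polytope in the active unknowns. It has an integer point, and each of its integer points gives a solution.

Each added row has $\ell_1$-norm at most $Kn$, and the added rows have rank at most a constant $\rho$. The rank bound is clear for additive constraints. For `Max_surf`, links join only consecutive stretches. So a pattern disjoint from $P$ involves no active unknown except the leftmost or the rightmost one. A pattern meeting $P$ contains an endpoint of $P$, so there are at most $2K$ of those. Thus $\rho=2K+2$ suffices.

A square submatrix with more than $\rho$ added rows is singular. In any other square submatrix, expand the added rows into unit vectors. Matrices made of difference rows and unit rows are totally unimodular. Hence all subdeterminants have absolute value at most $\Delta=(Kn)^\rho$.

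*Rounding a vertex.* If there are active unknowns, take a vertex $\xi$ and an integer point $z$ of the polytope with $\|z-\xi\|_\infty\le n\Delta$. The vertex solves a non-singular square subsystem; let $\theta\le\Delta$ be the absolute value of its determinant. By Cramer's rule, each $\theta z_B$ is an integer combination of 1 and the right-hand sides of this subsystem, with polynomially bounded coefficients.

These right-hand sides are in turn such combinations of 1 and a bounded set of anchors. In (B), there are only boundedly many anchors. In (A), the subsystem has boundedly many rows. Each row involves at most one anchor, or at most $\lambda_\sigma+1$ for `Max_surf`.

An inactive unknown adds at most one anchor. So all values of the resulting solution lie in $R_h$ for a suitable $h$, with the common denominator $\theta$. If no unknown is active, take $\theta=1$.

Finally, a finite register holds an integer in $[0,Kn]$, an element of $E$, or a sum of at most $Kn$ values and some registers from position $p$. In (A), these values come from boundedly many stretches. In (B), they share one bounded set of anchors. Increasing $h$ therefore covers the registers too. ∎

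### 6.2 Step 2: The Algorithms

Build the layered graph whose nodes record a position, its value, and the state and registers of each constraint. Keep only nodes whose numbers lie in $R_h\cup\{\pm\infty\}$. This graph has polynomial size. Every accepting path whose results lie in their domains is a solution, and by Lemma 5 a feasible instance has such a path. This proves the next two theorems.

**Theorem 4.** *Feasibility of any fixed constraint without the many-summands property is decidable in polynomial time, even for compact domains.*

**Theorem 5.** *In situation (B), feasibility is decidable in time polynomial in $n$ and in the bit length of the compact domains. In particular, this holds for every fixed time-series constraint when a prefix is assigned and the other $X_i$ range over one interval $[\ell,u]$.*

Restricting $X_{p+1}$ to a subinterval of $[\ell,u]$ adds only two endpoints. Binary search therefore finds the next value of $X_{p+1}$ that extends to a solution. Hence left-to-right search can list all solutions with polynomial delay and without a failed branch.

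**Example 3.** Theorem 5 does not extend to arbitrary intervals unless P = NP. Consider `Sum_max_Peak` on
$$\langle0,H,Y_1,a_1,0,H,Y_2,a_2,0,\dots,H,Y_k,a_k,0\rangle,$$
with $0<a_j<H$ and $Y_j\in[a_j-1,a_j]$. The possible results are $kH$ plus the subset sums of the $a_j$. △

## 7 Synthesis

Theorems 3 and 4 and Lemma 2 give the classification.

**Theorem 6.** *Fix any time-series constraint $g\_f\_\sigma$. Enforcing domain consistency on enumerated domains of binary integers is NP-hard if the constraint has the many-summands property, and takes polynomial time otherwise. The property is decidable from $\sigma$, $f$ and $g$.*

The table combines this with Theorem 2 and Proposition 1.

| Aggregator | Feature | Arbitrary $\sigma$ | The 22 catalogue expressions |
|---|---|---|---|
| `Sum` | `one` | polynomial; linear if $\nu_\sigma<\infty$ | all linear |
| `Sum` | `width` | polynomial | all polynomial |
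| `Max`, `Min` | `one`, `width`, `max`, `min` | polynomial | all polynomial |
| `Max`, `Min` | `surf` | NP-hard if $\lambda_\sigma=\infty$, else polynomial | 10 NP-hard, 12 polynomial |
| `Sum` | `max`, `min` | NP-hard if $\mu_\sigma=\infty$, else polynomial | all NP-hard |
| `Sum` | `surf` | NP-hard if $\lambda_\sigma=\infty$ or $\mu_\sigma=\infty$, else polynomial | all NP-hard |

By Theorem 5, feasibility is polynomial in every row when the $X_i$ share one interval domain.

## 8 Conclusion

Regular expression characteristics determine the complexity of complete propagation. Relief and spread separate the polynomial constraints from the NP-hard ones. Finite nesting is exactly the condition under which the feasible counts have the periodic structure of Theorem 1 for all domains, and it yields a linear-time propagator.

The algorithms have not been evaluated experimentally, and the polynomials of Section 6 have large degrees that depend on the constraints. We have not classified the NP-hard constraints when each variable has its own interval domain, nor conjunctions containing `Max_surf` or `Min_surf` over a common domain.
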